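# OPTIMUM RATES FOR NONNEGATIVE KERNEL ESTIMATORS OF THE MODE

Claude

*Autonomous unpublished manuscript*

Let $\theta_n$ maximize a kernel estimate of a density with mode $\theta$. Squared errors of smaller order than $n^{-4/7}$ are ordinarily obtained from kernels which take negative values. Here the kernel is a fixed probability density with a bounded, square integrable derivative, and the bandwidths are constants with $a_n\to0$ and $na_n^5\to\infty$. Consider the densities with $p+1\ge4$ bounded continuous derivatives, a finite absolute moment of order $\beta$, and a unique nondegenerate mode. The largest $\alpha$ for which one kernel and one bandwidth sequence give $(\theta_n-\theta)^2=O_P(n^{-\alpha})$ at every such density is found exactly. It is always smaller than the exponent available with signed kernels. It exceeds $4/7$ for some $\beta$ if and only if $p\ge9$, and for some $p$ if and only if $\beta>2+2\sqrt3$. Also, a single nonnegative kernel is constructed which, for each $\varepsilon>0$ and suitable bandwidths, has mean squared error $O(n^{-1+\varepsilon})$ when $p$ and $\beta$ are large enough.

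*Key words and phrases.* Mode, nonnegative kernel, saturation, lower bound.

## 1. Introduction.

Suppose a sample $X_1,\dots,X_n$ is drawn from a density $f$ with a unique mode $\theta$. Parzen (1962) estimated $\theta$ by the smallest point $\theta_n$ at which

$$f_n(t)=\frac1{na_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big)\tag{1.1}$$

is largest. When $K$ is a smooth symmetric probability density with finite variance, the asymptotic bias of $\theta_n$ is generally of order $a_n^2$ and its asymptotic variance is of order $(na_n^3)^{-1}$. The best squared error is then of order $n^{-4/7}$. Eddy (1980) went beyond this rate by making moments of $K$ vanish. Write $V=\int K'(y)^2\,dy$.

**THEOREM 1.1 (Eddy).** *Let $p\ge2$. Let $K$ be absolutely continuous, with $K$ and $K'$ bounded, $\int|y|^{p+1}|K|<\infty$, $\int(1+|y|)K'^2<\infty$, and*

$$\int K(y)\,dy=1,\qquad \int y^iK(y)\,dy=0\quad(1\le i<p).$$

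*Let $f$ and its first $p+2$ derivatives be bounded, with $f''(\theta)\ne0$. If $na_n^5\to\infty$ and $na_n^{2p+3}$ has a finite limit, then $(na_n^3)^{1/2}(\theta_n-\theta)$ has a normal limit with variance $f(\theta)V/f''(\theta)^2$.*

The resulting squared error is of order $n^{-2p/(2p+3)}$. This is the minimax rate for densities with $p+1$ derivatives (Tsybakov (1990)). Romano (1988) studied the limit law and optimality under weak conditions, and Grund and Hall (1995) treated the actual moments of the error. Granovsky and Müller (1991) and Yamasaki and Tanaka (2023) optimized the kernel when its sign changes are limited. Among nonnegative kernels their results improve the constant in front of $n^{-4/7}$.

Every kernel to which Theorem 1.1 applies with $p>2$ takes negative values. For estimation of $f$ itself by (1.1), faster rates do require negative values. The characteristic function $k$ of any probability density satisfies $1-\operatorname{Re}k(u)\ge cu^2$ near zero, so the integrated squared bias is at least of order $a_n^4$. The familiar ways around this obstacle change the estimator (Terrell and Scott (1980), Abramson (1982)) or seek a bandwidth at which the bias for the particular $f$ vanishes (Sain and Scott (2002)).

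This paper determines how much of Eddy's improvement can be had without negative values and without either device. His moment conditions are dropped, and it is assumed throughout that

$$K\ge0,\quad \int K=1,\quad K\text{ is absolutely continuous},\quad K'\text{ is bounded},\quad V<\infty,\tag{1.2}$$

$$\text{the }a_n\text{ are positive constants},\quad a_n\to0,\quad na_n^5\to\infty.\tag{1.3}$$

The mode behaves differently from the density because adding a constant to $f_n$ does not move its maximum. It is therefore enough that, over the range of the data, $K$ be a kernel of high order standing on a flat shelf. A fixed integrable kernel needs infinitely many shelves, each lower and wider than the last. Each shelf adds to the second moment which the next stage must cancel, and this forces gaps between the useful bandwidths. It will be shown that such a construction improves on $n^{-4/7}$ for sufficiently smooth densities with light tails. With the right spacing of the shelves it then gives the best exponent possible under (1.2) and (1.3).

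The exact rate is stated in Section 2. The kernels are built in Section 3, where one of them is shown to give $n^{-1+\varepsilon}$ for every $\varepsilon$. Section 4 contains the optimal choice of spacing and the matching lower bound. Section 5 supplies the limit theorem used in both directions.

## 2. The best rate for $\theta_n$.

Let $p\ge3$ be an integer and let $\beta\ge0$. Denote by $\mathcal F(p,\beta)$ the set of densities such that

- $f,f',\dots,f^{(p+1)}$ are bounded and continuous;
- $\int|x|^\beta f(x)\,dx<\infty$;
- $f$ attains its maximum at a single point $\theta$, and $f''(\theta)<0$.

Call $\alpha$ *attainable* on $\mathcal F(p,\beta)$ if there are a kernel satisfying (1.2) and bandwidths satisfying (1.3) such that

$$(\theta_n-\theta)^2=O_P(n^{-\alpha})\quad\text{for every }f\in\mathcal F(p,\beta).\tag{2.1}$$

The kernel and bandwidths may depend on $p$ and $\beta$, but not on $f$. No uniformity in $f$ is required.

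Put $\nu=\beta+2$, and for $z>0$ define $q(z)$ by

$$\frac1{q(z)}=\frac1p+z\Big(\frac1p+\frac1\nu\Big).\tag{2.2}$$

**THEOREM 2.1.** *Let*

$$\kappa=\frac{\big(\sqrt{3p}+\sqrt{p-2}\big)^2}{2(p+1)},\qquad q^*=q(\kappa),\qquad \alpha^*=\max\Big\{\frac47,\ \frac{2q^*}{2q^*+3}\Big\}.$$

*Then $\alpha$ is attainable on $\mathcal F(p,\beta)$ if and only if $\alpha\le\alpha^*$. More precisely:*

(i) *There are a symmetric, infinitely differentiable kernel satisfying (1.2) and bandwidths satisfying (1.3) for which (2.1) holds with $\alpha=\alpha^*$. If $\beta>2$, they also give $E(\theta_n-\theta)^2=O(n^{-\alpha^*})$ for every $f\in\mathcal F(p,\beta)$.*

(ii) *If (1.2) and (1.3) hold and $\alpha>\alpha^*$, there is a unimodal $f\in\mathcal F(p,\beta)$ for which $n^\alpha(\theta_n-\theta)^2$ is not bounded in probability.*

Thus the best nonnegative kernel performs like one of Eddy's kernels of order $\max(2,q^*)$, a number which need not be rational. Since $q^*<p$, the minimax rate is never reached.

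**COROLLARY 2.2.** *For given $p$, there is a $\beta$ with $\alpha^*>4/7$ if and only if $p\ge9$. For given $\beta$, there is a $p$ with $\alpha^*>4/7$ if and only if $\beta>2+2\sqrt3$.*

PROOF. As $\beta\to\infty$, $q^*$ increases to $p/(1+\kappa)$. This limit exceeds 2 exactly when $p(p-5)>2\sqrt{3p(p-2)}$. The inequality fails for $p\le5$, and for $p>5$ it is equivalent to $(p-8)(p-3)(p+1)>0$.

For the second statement, $\alpha^*$ is nondecreasing in $p$ because the classes shrink. As $p\to\infty$, $\kappa\to2+\sqrt3$ and $q^*\to(2-\sqrt3)(\beta+2)$. This limit exceeds 2 exactly when $\beta>2+2\sqrt3$. ∎

**TABLE 2.1**
*Values of $\alpha^*$ (entries at $\infty$ are limits)*

| $p$ | $\beta=5$ | $\beta=10$ | $\beta=20$ | $\beta=100$ | $\beta=\infty$ | $2p/(2p+3)$ |
|---|---|---|---|---|---|---|
| 8 | .571 | .571 | .571 | .571 | .571 | .842 |
| 12 | .571 | .571 | .572 | .634 | .654 | .889 |
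| 27 | .571 | .593 | .672 | .768 | .800 | .947 |
| 98 | .571 | .654 | .757 | .889 | .933 | .985 |
| $\infty$ | .571 | .682 | .797 | .948 | 1 | 1 |

A better rate is possible if it is demanded only for infinitely many sample sizes. The lower bound in Theorem 2.1 must therefore compare what one kernel does at different values of $n$.

**THEOREM 2.3.** *Let $q^\circ=q\big((p-2)/(2p+2)\big)$ and $\alpha^\circ=2q^\circ/(2q^\circ+3)$. If $\alpha<\alpha^\circ$, there are a kernel and bandwidths satisfying (1.2) and (1.3), and an infinite set of sample sizes not depending on $f$, along which (2.1) holds. If $\alpha>\alpha^\circ$, there are none.*

For $\beta=0$ one has $q^\circ=4(p+1)/(p+4)>2$. Along a subsequence, then, $n^{-4/7}$ can be improved for every $p\ge3$ with no condition on the tails.

Some comments on the assumptions are needed. The smoothness required in (1.2) and the bandwidth condition (1.3) are implied by the hypotheses of Theorem 1.1. The kernel is the same for all $n$, as it is for Parzen and Eddy. Nothing is asserted about bandwidths which violate (1.3), or which depend on the data or on $f$. The kernels below describe a theoretical limit and are not proposed for practical use.

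The proofs begin by reducing (2.1) to two deterministic conditions. Write $a=a_n$, $b=(na^3)^{-1/2}$ and $g_n=Ef_n$, so that

$$g_n'(\theta)=\int K(y)f'(\theta-ay)\,dy.$$

**LEMMA 2.4.** *Assume (1.2) and (1.3), and let $f\in\mathcal F(p,\beta)$. For positive constants $\delta_n$, and along any infinite set of sample sizes, $\theta_n-\theta=O_P(\delta_n)$ if and only if*

$$b=O(\delta_n)\quad\text{and}\quad g_n'(\theta)=O(\delta_n).\tag{2.3}$$

*If also $\beta>2$ and $|y|K(y)$ is bounded, then $E(\theta_n-\theta)^2=O\big(b^2+g_n'(\theta)^2\big)$.*

The proof is in Section 5. Below, $C$ denotes a constant which may change from line to line.

## 3. Construction of the kernel.

Fix an even $C^\infty$ function $\chi$ which is nonincreasing on $[0,\infty)$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$.

For each integer $k\ge3$ and each even $i$ with $2\le i<k$, choose an even $C^\infty$ function $\psi_{ki}$, supported in $\frac12\le|y|\le1$, such that for $0\le l<k$

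$$\int y^l\psi_{ki}(y)\,dy=\begin{cases}1,&l=i,\\0,&l\ne i.\end{cases}$$

This is possible because the monomials are linearly independent on $(\frac12,1)$. Let $k_j\to\infty$ so slowly that, for all large $j$,

$$\sum_i\big(\sup|\psi_{k_ji}|+\sup|\psi_{k_ji}'|\big)\le2^j.\tag{3.1}$$

The kernel depends on two parameters, $\rho>1$ and $0\le s<2$. Set

$$L_j=\exp(\rho^j-j^2),\qquad \eta_j=2^{-j}L_j^{-1-s},\qquad R_j=2^j\big(L_{j-1}^{2-s}L_j^{1+s}\big)^{1/3}.\tag{3.2}$$

The $j$th shelf will have height $\eta_j$ and half-width $L_j$. The moments of the earlier stages will be cancelled at distance about $R_j$. Note that $\eta_jR_j^3=4^jL_{j-1}^{2-s}$.

Both $R_j/L_{j-1}$ and $L_j/R_j$ tend to infinity. Choose $j_0\ge8$ so that $L_{j_0}\ge1$, and so that (3.1) and $4L_{j-1}\le R_j\le L_j$ hold for $j>j_0$. Put $K_{j_0}=\chi$, and for $j>j_0$ define

$$M_{ji}=\int y^iK_{j-1}(y)\,dy,\qquad U_j(y)=-\sum_iM_{ji}R_j^{-i-1}\psi_{k_ji}(y/R_j),$$

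$$K_j(y)=K_{j-1}(y)+U_j(y)+\eta_j\chi(y/L_j).$$

The shelf is high enough to cover the correction $U_j$; in fact

$$|U_j|\le\eta_j,\qquad |U_j'|\le\eta_j/R_j.\tag{3.3}$$

To prove this, assume it for all smaller indices. Then

$$\chi(y)\le K_{j-1}(y)\le\chi(y)+2\sum_{j_0<k<j}\eta_k\chi(y/L_k).\tag{3.4}$$

Hence $K_{j-1}$ vanishes for $|y|>2L_{j-1}$, and $\int|y|^sK_{j-1}\le3\int|y|^s\chi\le48$. It follows that $M_{j2}\le192L_{j-1}^{2-s}$ and $0\le M_{ji}\le R_j^{i-2}M_{j2}$ for even $i\ge2$. By (3.1), both $|U_j|$ and $R_j|U_j'|$ are at most

$$192\cdot2^jL_{j-1}^{2-s}R_j^{-3}=192\cdot2^{-j}\eta_j\le\eta_j.$$

This proves (3.3).

By (3.3) and (3.4), the $K_j$ increase to an even, nonnegative, integrable function $K_\infty$. Moreover $\int|y|^sK_\infty<\infty$ and $|y|K_\infty(y)$ is bounded. On $[-L_j,L_j]$ the difference $K_\infty-K_j$ is constant, so $K_\infty$ is infinitely differentiable. The derivatives of the terms $U_j$ and $\eta_j\chi(\cdot/L_j)$ are supported in the nonoverlapping sets $R_j/2\le|y|\le R_j$ and $L_j\le|y|\le2L_j$. By (3.3), $K_\infty'$ is therefore bounded and square integrable. Thus

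$$K_{\rho,s}=K_\infty\Big/\int K_\infty$$

satisfies (1.2).

**LEMMA 3.1.** *Let $f\in\mathcal F(p,\beta)$. There is a constant $C$ such that, for every $a>0$ and every $j>j_0$ with $k_j\ge p$,*

$$\Big|\int K_{\rho,s}(y)f'(\theta-ay)\,dy\Big|\le C\big[4^jL_{j-1}^2R_j^{p-2}a^p+(aL_j)^{-\nu}\big].\tag{3.5}$$

PROOF. Write $K_\infty=H+G$, where $H=K_{j-1}+U_j$. The moments of $H$ of orders $1,\dots,p-1$ vanish, and

$$\int|y|^p|H|\le R_j^{p-2}(M_{j2}+\eta_jR_j^3)\le C4^jL_{j-1}^2R_j^{p-2}.$$

Since $f'(\theta)=0$, Taylor's theorem bounds the contribution of $H$ by the first term in (3.5).

The derivative $G'$ vanishes on $[-L_j,L_j]$, and $|G'|\le C\eta_j/L_j\le CL_j^{-2}$ everywhere. Integration by parts and Markov's inequality give

$$\Big|\int G(y)f'(\theta-ay)\,dy\Big|=\frac1a\Big|\int G'(y)f(\theta-ay)\,dy\Big|\le\frac{C\,P(|X_1-\theta|\ge aL_j)}{(aL_j)^2}\le C(aL_j)^{-\nu}.\quad∎$$

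Eddy's polynomial kernels have to be raised in degree as $\varepsilon$ decreases. One nonnegative kernel serves for all $\varepsilon$.

**THEOREM 3.2.** *Let $0\le s<2$ and $K=K_{2,s}$, a symmetric $C^\infty$ probability density with a finite absolute moment of order $s$. For each $\varepsilon>0$ there are $p$, $\beta$, and bandwidths satisfying (1.3), such that*

$$E(\theta_n-\theta)^2=O(n^{-1+\varepsilon})\quad\text{for every }f\in\mathcal F(p,\beta).$$

PROOF. Assume $\varepsilon<\frac12$. For large $n$ choose $j$ with $L_j\le n^{\varepsilon/3}<L_{j+1}$, and take $a=(R_jL_j)^{-1/2}$. Then $a\to0$ and $a\ge n^{-\varepsilon/3}$. Hence (1.3) holds and $b^2\le n^{-1+\varepsilon}$.

By (3.2), $\log(L_j/R_j)\sim\frac{2-s}{12}\log L_{j+1}$. Therefore $R_j/L_j\le n^{-\varepsilon(2-s)/40}$ for large $n$. Also $4^j=O(\log^2n)$. Lemma 3.1 gives

$$|g_n'(\theta)|\le C\big[4^j(R_j/L_j)^{p/2}+(R_j/L_j)^{\nu/2}\big].$$

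This is $O(n^{-1}\log^2n)$ when $p$ and $\beta$ are at least $80/[\varepsilon(2-s)]$. Lemma 2.4 completes the proof. ∎

The conclusion holds, for example, at every finite normal mixture with a unique nondegenerate mode. Corollary 4.2 will show that the restriction $s<2$ cannot be removed.

## 4. Proof of Theorems 2.1 and 2.3.

Define

$$S=\frac{\nu(p+1)}{p+\nu}>1,\qquad \omega(t)=\frac{t\,[(p-2)t+2p+2]}{2(p+1)(t-1)}\quad(t>1).$$

Then (2.2) can be written

$$\frac1{q(z)}=\frac1p\Big[1+\frac{(p+1)z}S\Big].\tag{4.1}$$

Since $2(p+1)\omega(1+z)=(p-2)z+3p/z+4p-2$, the minimum of $\omega$ is $\kappa$. It is attained at

$$\rho^*=1+\sqrt{3p/(p-2)}.$$

*The first step is to prove attainability.* Take $K=K_{\rho,0}$ and put

$$A_j=\log\big(4^jL_{j-1}^2R_j^{p-2}\big),\qquad B_j=\frac\nu{p+\nu}\,(p\log L_j-A_j).$$

By Lemma 3.1, for large $j$,

$$0<B\le B_j\ \text{ and }\ a=e^{-(B+A_j)/p}\quad\text{imply}\quad|g_n'(\theta)|\le Ce^{-B}.\tag{4.2}$$

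Indeed, the first term in the bracket of (3.5) equals $e^{-B}$, while $\nu\log(aL_j)=[(p+\nu)B_j-\nu B]/p\ge B$. From (3.2),

$$A_j=\tfrac13\big[(p-2)\rho+2p+2\big]\rho^{j-1}-pj^2+O(j),\qquad B_j=\tfrac23S(\rho-1)\rho^{j-1}+O(j).\tag{4.3}$$

The term $-pj^2$ dominates the remainders. Hence for all large $j$

$$A_j\le(p+1)\,\omega(\rho)\,B_{j-1}/S.\tag{4.4}$$

Suppose $q^*>2$, and take $\rho=\rho^*$. Given a large $n$, let $B=\frac12\alpha^*\log n$, choose $j$ with $B_{j-1}<B\le B_j$, and define $a$ by (4.2). Then $a\to0$. By (4.1) and (4.4), $\log(1/a)\le B/q^*$, that is, $a\ge n^{-1/(2q^*+3)}$. So (1.3) holds and $b^2\le n^{-\alpha^*}$. Together with (4.2) and Lemma 2.4, this proves Theorem 2.1(i) when $q^*>2$. When $q^*\le2$, take $K=\chi/\int\chi$ and $a=n^{-1/7}$. Then $g_n'(\theta)=O(a^2)$, and Lemma 2.4 again applies.

For Theorem 2.3, let $2<q<q^\circ$. Since $\omega(\rho)/\rho\to(p-2)/(2p+2)$ as $\rho\to\infty$, there is a $\rho$ with $q<q(\omega(\rho)/\rho)$. Use (4.2) at the sample sizes $n_j=\lfloor\exp\{(2q+3)B_j/q\}\rfloor$, with

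$$B=\frac{q}{2q+3}\log n_j=B_j-o(1).$$

At other sample sizes take $a=n^{-1/7}$. By (4.3), $A_j/B\to(p+1)\omega(\rho)/(\rho S)$, so $\log(1/a)\le B/q$ for large $j$. As before, (2.1) holds along $\{n_j\}$ with $\alpha=2q/(2q+3)$.

*The second step is to find what a given rate requires of an arbitrary kernel.* For $K$ satisfying (1.2), let $w(y)=y^2\chi(y)$ and

$$m(R)=\int y^2\chi(y/R)K(y)\,dy,\qquad D(R)=\frac{m(R)}{R^3}=\int w(y)K(Ry)\,dy.$$

Thus $D(R)$ measures the height of $K$ at distance $R$. Because $K$ is a probability density,

$$m\text{ is nondecreasing},\qquad 0\le m(R)\le4R^2.\tag{4.5}$$

**LEMMA 4.1.** *Assume (1.2) and (1.3). Let $N$ be an infinite set of sample sizes, and suppose $\theta_n-\theta=O_P(\delta_n)$ along $N$ for every unimodal $f\in\mathcal F(p,\beta)$. Then there is a $C$ such that, for all $n\in N$ and all $\lambda>0$,*

$$|D(\lambda/a)-D(1/a)|\le Ca\delta_n\max\{\lambda^{-(p+1)},\lambda^{\nu-1}\}.\tag{4.6}$$

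PROOF. Let $\mathcal B$ be the space of odd $C^{p+1}$ functions $\phi$ which vanish at infinity, have $\phi'(0)=0$, and have finite norm

$$\|\phi\|=\sum_{k\ge0}(1+k)^{\beta+1}\max_{1\le i\le p+1}\ \sup_{[k,k+1]}|\phi^{(i)}|.$$

The norm dominates $\sup|\phi|$, and $\mathcal B$ is a Banach space. Each

$$\Lambda_n\phi=\int K(y)\phi'(ay)\,dy$$

is a bounded linear functional on $\mathcal B$.

Given $\phi\in\mathcal B$, put $\sigma_k=\sup_{[k,k+1]}|\phi'|$ and

$$F(x)=C_1e^{-x^2}+\int_{|x|}^\infty\sum_{k\ge3}\sigma_k\chi(z-k)\,dz.$$

The second term is constant on $[-1,1]$. Thus $F$ is even and smooth with bounded derivatives, and $\int(1+|x|^\beta)F<\infty$.

For $x\ge3$ we have $F'(x)<-|\phi'(x)|$. For $0<x\le3$ we have $|\phi'(x)|\le\|\phi\|x$, so $(F\pm\phi)'(x)\le-x$ if $C_1$ is large. The functions $F+\phi$ and $F-\phi$ are reflections of each other and vanish at infinity. Both are therefore positive and, after normalization, are unimodal members of $\mathcal F(p,\beta)$ with mode 0.

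Apply Lemma 2.4 to these two densities and subtract. Since $\phi'$ is even, the result is $\Lambda_n\phi=O(\delta_n)$ along $N$. The uniform boundedness principle now gives

$$|\Lambda_n\phi|\le C\delta_n\|\phi\|\qquad(n\in N,\ \phi\in\mathcal B).$$

Let $W(x)=\int_0^xw$ and take $\phi(x)=W(x/\lambda)-W(x)$. This function is odd, has $\phi'(0)=0$, and vanishes for $|x|\ge2\max(1,\lambda)$. If $\lambda\le1$, then $\|\phi\|\le C\lambda^{-(p+1)}$. If $\lambda\ge1$, the derivatives of $W(x/\lambda)$ of orders $1,\dots,p+1$ are $O(1/\lambda)$, so $\|\phi\|\le C\lambda^{\beta+1}=C\lambda^{\nu-1}$. Finally,

$$\Lambda_n\phi=a^{-1}\big[D(\lambda/a)-D(1/a)\big].\quad∎$$

The lemma explains why the usual nonnegative kernels stop at $n^{-4/7}$.

**COROLLARY 4.2.** *Assume (1.2) and (1.3). If $K$ has finite variance, or is unimodal about 0, then (2.1) fails for every $\alpha>4/7$, whatever the values of $p$ and $\beta$.*

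PROOF. In the first case $R^3[D(R)-D(2R)]\to\frac78\int y^2K>0$. In the second case

$$R^3[D(R)-D(2R)]=\int y^2\chi(y/R)\,[K(y)-K(2y)]\,dy,$$

and $K(y)-K(2y)$ is nonnegative with integral $\frac12$. In either case the left side is bounded away from zero for large $R$. If (2.1) holds and $\delta_n=n^{-\alpha/2}$, then (4.6) with $\lambda=2$ gives $a^2=O(\delta_n)$. With (2.3), this yields $n^{-2/7}=b^{4/7}(a^2)^{3/7}=O(\delta_n)$. ∎

*The third step is to show that a faster rate forces the kernel to have shelves.* Fix $2<q<p$, and suppose the hypothesis of Lemma 4.1 holds with $\delta_n=n^{-q/(2q+3)}$. The first condition in (2.3) becomes

$$1/a_n=O(\delta_n^{-1/q}),\qquad n\in N.\tag{4.7}$$

Replacing $K(y)$ by $\lambda K(\lambda y)$ and $a_n$ by $\lambda a_n$ leaves $f_n$ unchanged. It may therefore be assumed that $m(1)>0$.

By (4.5) and Helly's selection theorem, there is a sequence $T_k\to\infty$, chosen among the numbers $\log(1/\delta_n)$ with $n\in N$, such that

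$$\mu(y)=\lim_{k\to\infty}T_k^{-1}\log m(e^{T_ky})$$

exists for every $y\ge0$. The function $\mu$ is nondecreasing, and $0\le\mu(y)\le2y$.

Define a *shelf* to be a maximal nonempty open interval $\Pi=(r,l)\subset(0,\infty)$ on which $3y-\mu(y)$ has a constant value $h$. Distinct shelves are disjoint. The bounds on $\mu$ give $l\le h\le3r$. Let $u=3r-h$ and $v=3l-h$ be the limits of $\mu$ at the two ends of $\Pi$, taken from inside. Then

$$0\le u<v\le2h.\tag{4.8}$$

If $\Pi'$ lies to the right of $\Pi$, then $u'\ge v$, because $\mu$ is nondecreasing.

Put $Q=q/(p-q)$, $c=Q(p-2)/2$ and $d=Q(p+1)$. The inequality $q>2$ is equivalent to $c>1$. Also, by (4.1),

$$q\le q(z)\quad\text{if and only if}\quad dz\le S.\tag{4.9}$$

Attach to each shelf the two numbers

$$B_-(\Pi)=Q\,[(p+1)r-h]=\tfrac13(2ch+du),\tag{4.10}$$

$$B_+(\Pi)=h+(S-1)l-Sr=\tfrac13\big[2h+(S-1)v-Su\big].\tag{4.11}$$

Since $B_-(\Pi)=Q[(p-2)r+u]$, the first of these increases as one moves from a shelf to another on its right.

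Call $B>0$ *available* if there are $n_k\in N$ with $T_k^{-1}\log(1/\delta_{n_k})\to B$. The value $B=1$ is always available. If $N$ contains all large integers, every $B>0$ is available.

**LEMMA 4.3.** *For each available $B$ there is a shelf $\Pi(B)$, of length at least $B(1-2/q)/(p+1)$, such that*

$$B_-(\Pi(B))\le B\le B_+(\Pi(B)).$$

PROOF. By (4.5) and (4.7), after passing to a subsequence,

$$T_k^{-1}\log(1/a_{n_k})\to x\in[0,B/q],\qquad -T_k^{-1}\log D(1/a_{n_k})\to h\in[x,3x].$$

Let $\Delta=B+x-h$. Then $\Delta\ge B-2x\ge B(1-2/q)>0$. For $y\ge0$, take $\lambda=a_{n_k}e^{T_ky}$ in (4.6) and divide by $D(1/a_{n_k})$. This gives

$$\Big|\frac{D(e^{T_ky})}{D(1/a_{n_k})}-1\Big|\le\exp\Big(T_k\big[-\Delta+\max\{(p+1)(x-y),(\nu-1)(y-x)\}+o(1)\big]\Big).$$

Consequently $3y-\mu(y)=h$ for every nonnegative $y$ in

$$J=\Big(x-\frac\Delta{p+1},\ x+\frac\Delta{\nu-1}\Big).$$

If $J$ contained 0, then $h=0$ and $\mu(y)=3y$ for small positive $y$, which is impossible. So $J\subset(0,\infty)$, and $J$ lies in a shelf $(r,l)$ with value $h$. This proves the assertion about length.

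The inequality $r\le x-\Delta/(p+1)$ says that

$$B+(p+1)r-h\le px.\tag{4.12}$$

Since $x\le B/q$, it follows that $B_-\le B$. The inequality $l\ge x+\Delta/(\nu-1)$ says that $B+\nu x\le(\nu-1)l+h$. Eliminating $x$ by means of (4.12) gives

$$(p+\nu)B\le(p+\nu)h+p(\nu-1)l-\nu(p+1)r,$$

which is $B\le B_+$. ∎

Theorem 2.3 now follows from a single shelf. For $\Pi(1)$, (4.8), (4.10) and (4.11) give

$$2ch\le3B_-\le3B_+\le2Sh.$$

Hence $c\le S$, and by (4.9) this says $q\le q^\circ$. If some $\alpha>\alpha^\circ$ were possible, $q$ could have been chosen in $(q^\circ,p)$, a contradiction.

*The last step is to compare successive shelves.* Suppose Theorem 2.1(ii) is false. Then the preceding argument applies with $N$ the set of all sample sizes and with some $q$ satisfying $\max(2,q^*)<q<p$. By (4.9),

$$\gamma=\max\Big\{\frac1c,\ \frac S{d\kappa}\Big\}<1.$$

Consider the shelves $\Pi(B)$ with $B\ge1$. Their lengths are bounded below, so the distinct ones can be listed from left to right. On this list $B_+$ is at least 1 and is unbounded.

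Let $\Pi_1$ be the first shelf on the list, and let $\Pi_{j+1}$ be the first with $B_+>B_+(\Pi_j)$. By induction, every listed shelf to the left of $\Pi_j$ has a smaller value of $B_+$. Therefore $\Pi_{j+1}$ lies to the right of $\Pi_j$.

For any $B>B_+(\Pi_j)$, the shelf $\Pi(B)$ equals $\Pi_{j+1}$ or lies to its right. Thus $B_-(\Pi_{j+1})\le B_-(\Pi(B))\le B$. Letting $B$ decrease gives

$$B_-(\Pi_{j+1})\le B_+(\Pi_j).$$

Write $h_j,u_j,v_j$ for the quantities belonging to $\Pi_j$. Use (4.10) and (4.11), together with $u_{j+1}\ge v_j$ and $u_j\ge v_{j-1}$. For $j\ge2$ the result is

$$2ch_{j+1}+dv_j\le2h_j+(S-1)v_j-Sv_{j-1}.\tag{4.13}$$

Let $t_j=2h_j/v_{j-1}$. By (4.8), $1/t_j\le v_{j-1}/v_j<1$. Dividing (4.13) by $v_j$ gives

$$ct_{j+1}+d\le S-1+(t_j-S)\frac{v_{j-1}}{v_j}\le\max\Big\{t_j-1,\ S\Big(1-\frac1{t_j}\Big)\Big\}.$$

The second inequality holds because the middle expression is linear in $v_{j-1}/v_j$. For every $t>1$,

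$$t-1\le\frac{ct+d}c,\qquad ct+d=d\,\omega(t)\Big(1-\frac1t\Big)\ge d\kappa\Big(1-\frac1t\Big).$$

Therefore $ct_{j+1}+d\le\gamma\,(ct_j+d)$ for all $j\ge2$, and $ct_j+d\to0$. This is impossible, since $ct_j+d>d>0$. Theorem 2.1 is proved. ∎

## 5. Proof of Lemma 2.4.

The argument is Eddy's approximation by a random parabola. Centering it at the maximum of $g_n$, in place of $\theta$, makes moment conditions on $K$ unnecessary.

Both $f$ and $K$ are integrable and uniformly continuous, so they are bounded and vanish at infinity. Also $g_n^{(i)}\to f^{(i)}$ uniformly for $i=0,1,2$. Hence there are a compact interval $I$ centered at $\theta$ and a constant $c_0>0$ such that, for large $n$,

$$g_n''\le-2c_0\ \text{ on }I,\qquad g_n\le g_n(\theta)-c_0\ \text{ off }I.\tag{5.1}$$

So $g_n$ has a unique maximizer $\tau_n$, which lies in $I$. Since $g_n'(\theta)\to0$, the mean value theorem gives $\tau_n\to\theta$ and

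$$\tau_n-\theta=(1+o(1))\,g_n'(\theta)/|f''(\theta)|.\tag{5.2}$$

Let $\xi=f_n-g_n$, and fix a bounded Borel version of $K'$. For each $t$, $\xi'(t)$ is a sum of $n$ independent centered terms, each bounded by $C/(na^2)=Cb(na)^{-1/2}$. Therefore, uniformly in $t$,

$$E\xi'(t)^2\le b^2\int K'(y)^2f(t-ay)\,dy\le Cb^2,\qquad E\xi'(t)^4\le Cb^4.\tag{5.3}$$

Similarly $E\|\xi\|_2^2\le C/(na)$ and $E\|\xi'\|_2^2\le Vb^2$. The inequality $\sup\xi^2\le\|\xi\|_2\|\xi'\|_2$ then shows that $E\sup|\xi|\to0$.

McDiarmid's (1989) inequality states that if a function $Z$ of $n$ independent variables changes by at most $\zeta$ when one variable is changed, then $P(Z\ge EZ+x)\le\exp\{-2x^2/(n\zeta^2)\}$ for $x>0$. It applies to $Z=\sup|\xi|$ with $\zeta=\sup K/(na)$. By (5.1), for some $c_1>0$ and all large $n$,

$$P(\theta_n\notin I)\le P(\sup|\xi|\ge c_0/2)\le\exp(-c_1na^2).\tag{5.4}$$

If $\theta_n\in I$ and $z<|\theta_n-\tau_n|\le2z$, then

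$$c_0z^2\le\xi(\theta_n)-\xi(\tau_n)\le\int_{\tau_n-2z}^{\tau_n+2z}|\xi'(t)|\,dt.$$

By (5.3) and Markov's inequality for fourth moments, this event has probability at most $C(b/z)^4$. Summing over $z=2^kb$, $k\ge0$, gives

$$E\big[(\theta_n-\tau_n)^2;\ \theta_n\in I\big]=O(b^2).\tag{5.5}$$

In particular, $(\theta_n-\tau_n)/b$ is bounded in probability.

Let $Y_n=\xi'(\tau_n)/b$. Since $g_n'(\tau_n)=0$, the variance of $Y_n$ is $\int K'(y)^2f(\tau_n-ay)\,dy$, which tends to $f(\theta)V>0$. The summands of $Y_n$ tend to zero uniformly, so $Y_n$ is asymptotically normal by Lindeberg's theorem.

Now $b/a=(na^5)^{-1/2}\to0$, and translation is continuous in $L^2$. Hence, uniformly for bounded $t$,

$$E\big[b^{-1}\xi'(\tau_n+bt)-Y_n\big]^2\le C\int\big[K'(y+bt/a)-K'(y)\big]^2dy\to0.$$

Integration in $t$ yields, uniformly on bounded intervals,

$$b^{-2}\big[f_n(\tau_n+bt)-f_n(\tau_n)\big]=\tfrac12f''(\theta)t^2+Y_nt+o_P(1).$$

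The maximizer $(\theta_n-\tau_n)/b$ of the left side is bounded in probability, so it equals $Y_n/|f''(\theta)|+o_P(1)$. Thus

$$\frac{\theta_n-\tau_n}b\to_D\mathcal N\Big(0,\ \frac{f(\theta)V}{f''(\theta)^2}\Big).\tag{5.6}$$

The sufficiency of (2.3) follows from (5.2) and (5.6). Conversely, suppose $\theta_n-\theta=O_P(\delta_n)$. If $\delta_n/b\to0$ along a subsequence, then $(\theta_n-\tau_n)/b$ would lie, with probability at least $\frac12$, in nonrandom intervals whose lengths tend to zero. This contradicts (5.6). Hence $b=O(\delta_n)$. It follows that $\tau_n-\theta=O(\delta_n)$, and (5.2) gives the rest of (2.3).

Finally, suppose $\beta>2$ and $|y|K(y)$ is bounded. Since $f_n(\theta_n)\ge\sup K/(na)$, some $i$ satisfies $K((\theta_n-X_i)/a)\ge\sup K/n$. Therefore $|\theta_n|\le\max_i|X_i|+Cna$, and $E|\theta_n|^\beta=O(n^\beta)$. By (1.3), $na^2\ge n^{3/5}$ for large $n$. Hölder's inequality and (5.4) then give

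$$E\big[(\theta_n-\tau_n)^2;\ \theta_n\notin I\big]=o(n^{-1})=o(b^2).$$

Together with (5.2) and (5.5), this proves the bound on the mean squared error. ∎
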